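# Certifying Distributional Fairness with a Covariance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness certificate in the sense of Kang et al. bounds the loss of a model on every distribution that has equal base rates and lies near the training distribution. Their main theorem computes such a certificate under general shifting from finitely many convex programs. However, its proof passes through a chain of auxiliary optimization problems and imports a Gram-determinant bound, which restricts the shift allowed inside each subpopulation. In this paper, we give a short, self-contained proof. For each test distribution we write down one feasible point of one program, and we bound the loss there with a covariance identity and the Cauchy–Schwarz inequality. The proof yields the same certificate without the restriction on subpopulation shifts. We also show that, as the grid is refined, the certificate tends to the best bound obtainable from the statistics it uses.

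## 1 Introduction

Machine learning models are often trained on data whose base rates differ across protected groups. Kang, Li, Weber, Liu, Zhang and Li [1] proposed to assess such a model by its worst-case loss over nearby distributions with equal base rates. They treat *sensitive shifting*, where only the proportions of the subpopulations move, and *general shifting*, where the subpopulations themselves move too. Their main result [1, Thm. 3] is a computable certificate for general shifting.

The proof in [1] transforms the worst-case problem through four intermediate programs, and takes its analytic step from Weber et al. [2]. However, a lower bound on a maximum requires only one feasible point. We read this point off from the test distribution and prove the one inequality that it needs.

**Technical Contributions.**

1. We prove [1, Thm. 3] in full, including convexity, with Cauchy–Schwarz as the only outside tool. The whole argument consists of Eq. (1), Lemma 1 and the proof of Theorem 1.
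2. Our choice of point removes the assumption $H(\mathcal P_{s,y},\mathcal Q_{s,y})\le\bar\gamma_{s,y}$ made in [1], with no change to the certificate.
3. We use the equality case of the proof to show that the certificate is asymptotically optimal for the given statistics. Tightness under general shifting was left open in [1].

**Related Work.** The problem, the certificate, the subpopulation decomposition and the product parameterization of fair distributions are all from [1]. The only earlier proof of the theorem that we know is the one in [1] combined with [2, Thm. 2.2]. The latter adapts the Gramian method of Weinhold [3], which was extended to mixed quantum states in [4]. The inequality in our Lemma 1 is theirs, and our derivation is a probabilistic shortening of Weinhold's argument (see Section 4.1). Two-valued extremal examples, like those in Section 4.2, appear in work of Nishiyama [5], where the means and variances of both distributions are prescribed. Tightness of a related bound that uses only the mean is proved in [4].

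## 2 Certified Fairness on Fair Base Rate Distributions

**Notations.** A sample $(X,Y)$ has a sensitive attribute $X_s\in[S]$ and a label $Y\in[C]$. The model $h_\theta$ is fixed, and we regard its loss $\ell=\ell(h_\theta(X),Y)$ as a random variable with values in $[0,M]$. For distributions with densities $f_{\mathcal P},f_{\mathcal Q}$ with respect to a common measure $\mu$, the Hellinger distance is given by
$$1-H^2(\mathcal P,\mathcal Q)=\int\sqrt{f_{\mathcal P}f_{\mathcal Q}}\,d\mu .$$

Let $\mathcal P$ be the training distribution and $\mathcal Q$ a test distribution. The event $\{X_s=s,Y=y\}$ has probabilities $p_{s,y},q_{s,y}$ and conditional distributions $\mathcal P_{s,y},\mathcal Q_{s,y}$. If $q_{s,y}=0$, we set $\mathcal Q_{s,y}=\mathcal P_{s,y}$. The mean and variance of $\ell$ under $\mathcal P_{s,y}$ are $E_{s,y}$ and $V_{s,y}$. We take $p_{s,y}>0$ and $E_{s,y}<M$, since the constants of [1, Thm. 3] are otherwise undefined.

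**Definition 1 (Fair Base Rate Distribution).** $\mathcal Q$ is *fair* if, for each $y$, the base rate $\Pr_{\mathcal Q}[Y=y\mid X_s=s]$ is the same for all $s$ of positive probability. Equivalently, $q_{s,y}=k_sr_y$, where $k_s=\Pr_{\mathcal Q}[X_s=s]$ and $r_y=\Pr_{\mathcal Q}[Y=y]$.

**Problem 1 (General Shifting).** Given $\rho>0$, bound the supremum of $\mathbb E_{\mathcal Q}[\ell]$ over all fair $\mathcal Q$ with $H(\mathcal P,\mathcal Q)\le\rho$. Any upper bound is called a *fairness certificate*.

**Problem 2 (Sensitive Shifting).** Do the same under the extra requirement that $\mathcal Q_{s,y}=\mathcal P_{s,y}$ for all $s,y$.

On the event $\{X_s=s,Y=y\}$, we have $f_{\mathcal P}=p_{s,y}f_{\mathcal P_{s,y}}$ and $f_{\mathcal Q}=q_{s,y}f_{\mathcal Q_{s,y}}$. Splitting the integral over these events gives the decomposition used in [1]:
$$1-H^2(\mathcal P,\mathcal Q)=\sum_{s,y}\sqrt{p_{s,y}q_{s,y}}\;a_{s,y},\qquad a_{s,y}:=1-H^2(\mathcal P_{s,y},\mathcal Q_{s,y})\in[0,1].\tag{1}$$

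## 3 Fairness Certification from One Feasible Point

We first bound the loss within one subpopulation. We then treat sensitive shifting, which the main proof does not use, and general shifting.

### 3.1 Core Idea: Covariance with the Root Likelihood Ratio

If $a=1-H^2$, the square root of the likelihood ratio has mean $a$ and variance at most $1-a^2$. Its covariance with the loss therefore controls how far the expected loss can move.

**Lemma 1.** *Let $\mathcal P',\mathcal Q'$ be any two distributions, and let $\ell\in[0,M]$ have mean $E<M$ and variance $V$ under $\mathcal P'$. Put $D=M-E$, $\tau=V/(V+D^2)$, $a=1-H^2(\mathcal P',\mathcal Q')$ and*
$$F(x)=M-\frac1D\Big(D\sqrt x-\sqrt{V(1-x)}\Big)^2.\tag{2}$$
*Then $\mathbb E_{\mathcal Q'}[\ell]\le F(\max\{a^2,\tau\})$.*

*Proof.* The bracket in (2) increases with $x$ and vanishes at $\tau$. If $a^2\le\tau$, the claim is just $\mathbb E_{\mathcal Q'}[\ell]\le M$. So assume $a^2>\tau$, which gives $Da-\sqrt{V(1-a^2)}>0$.

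Let $L=\sqrt{f_{\mathcal Q'}/f_{\mathcal P'}}$, which is defined $\mathcal P'$-almost surely. With unmarked moments taken under $\mathcal P'$,
$$\mathbb E[L]=a,\qquad \mathbb E[L^2]\le1,\qquad \mathbb E[(M-\ell)L^2]\le M-\mathbb E_{\mathcal Q'}[\ell].$$
The last two are inequalities because $\mathcal Q'$ may put mass where $f_{\mathcal P'}=0$. Now
$$Da=\mathbb E[(M-\ell)L]+\operatorname{Cov}(\ell,L)\le\sqrt{D\,\big(M-\mathbb E_{\mathcal Q'}[\ell]\big)}+\sqrt{V(1-a^2)}.\tag{3}$$
The equality is the definition of covariance. The inequality is Cauchy–Schwarz, applied to $\sqrt{M-\ell}\cdot\sqrt{M-\ell}\,L$ and to $(\ell-E)\cdot(L-a)$. Moving the last term to the left and squaring proves the claim. ∎

### 3.2 Certified Fairness with Sensitive Shifting

**Proposition 1** (the tight certificate of [1, Thm. 2]). *When Problem 2 is feasible, its supremum equals the maximum of $\sum_{s,y}k_sr_yE_{s,y}$ over probability vectors $k,r$ with $\sum_{s,y}\sqrt{p_{s,y}k_sr_y}\ge1-\rho^2$.*

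*Proof.* The fair distributions with unchanged subpopulations are exactly the mixtures $\sum_{s,y}k_sr_y\mathcal P_{s,y}$. Apply (1) with every $a_{s,y}=1$. ∎

**Remark.** This program is called convex in [1]. Its feasible set is convex, but its objective is bilinear and need not be concave. For example, take $S=C=2$, $\rho=1$, $E_{1,1}=1/2$, $E_{2,2}=1/4$ and $E_{1,2}=E_{2,1}=0$. Then $k_2=r_2=1$ is a strict local maximum that is not global. The convexity claim of the main theorem is unaffected, and we prove it next.

### 3.3 Certified Fairness with General Shifting

Write $(t)_+=\max\{t,0\}$ and $(t)_-=\min\{t,0\}$, and set
$$D_{s,y}=M-E_{s,y},\qquad c_{s,y}=D_{s,y}-\frac{V_{s,y}}{D_{s,y}},\qquad \tau_{s,y}=\frac{V_{s,y}}{V_{s,y}+D_{s,y}^2}.$$
In the notation of [1], $c_{s,y}=C_{s,y}$ and $\tau_{s,y}=(1-\bar\gamma_{s,y}^2)^2$, where $\bar\gamma_{s,y}^2=1-(1+D_{s,y}^2/V_{s,y})^{-1/2}$.

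Fix an integer $T\ge1$. A *box* $B$ consists of intervals $[\underline k_s,\overline k_s]$ for $s\in[S]$ and $[\underline r_y,\overline r_y]$ for $y\in[C]$, each of the form $[\frac{i-1}T,\frac iT]$ with $i\in[T]$. We abbreviate $\underline w_{s,y}=\underline k_s\underline r_y$ and $\overline w_{s,y}=\overline k_s\overline r_y$.

**Theorem 1** ([1, Thm. 3], without its assumption on subpopulation shifts). *For each box $B$, define*
$$\begin{aligned}\mathbf C(B)=\max_{x}\ \sum_{s,y}\Big(&\overline w_{s,y}(E_{s,y}+c_{s,y})_++\underline w_{s,y}(E_{s,y}+c_{s,y})_-+2\overline w_{s,y}\sqrt{V_{s,y}\,x_{s,y}(1-x_{s,y})}\\&-\underline w_{s,y}x_{s,y}(c_{s,y})_+-\overline w_{s,y}x_{s,y}(c_{s,y})_-\Big)\end{aligned}\tag{4a}$$
*subject to*
$$\sum_s\underline k_s\le1\le\sum_s\overline k_s,\qquad\sum_y\underline r_y\le1\le\sum_y\overline r_y,\tag{4b}$$
$$\sum_{s,y}\sqrt{p_{s,y}\overline w_{s,y}x_{s,y}}\ge1-\rho^2,\qquad\tau_{s,y}\le x_{s,y}\le1\quad\forall s,y.\tag{4c}$$
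*Each of these programs is convex. The largest value $\bar\ell_T$ of $\mathbf C(B)$, over the boxes whose program is feasible, is a fairness certificate for Problem 1.*

*Proof.* Let $\mathcal Q$ be fair with $H(\mathcal P,\mathcal Q)\le\rho$. Choose a box $B$ containing its marginals $(k,r)$, and take
$$x_{s,y}=\max\{a_{s,y}^2,\ \tau_{s,y}\}.$$

*(Feasibility.)* Constraint (4b) holds because $k$ and $r$ each sum to $1$. Clearly $\tau_{s,y}\le x_{s,y}\le1$, and (1) gives
$$\sum_{s,y}\sqrt{p_{s,y}\overline w_{s,y}x_{s,y}}\ \ge\ \sum_{s,y}\sqrt{p_{s,y}k_sr_y}\;a_{s,y}\ \ge\ 1-\rho^2 .$$

*(Objective.)* Fix $(s,y)$, put $w=k_sr_y$, and drop the other subscripts. Lemma 1, with the square in (2) expanded, gives
$$w\,\mathbb E_{\mathcal Q_{s,y}}[\ell]\ \le\ wF(x)=w(E+c)_++w(E+c)_-+2w\sqrt{Vx(1-x)}-wx(c)_+-wx(c)_- .$$
The five terms are alternately nonnegative and nonpositive. Raising $w$ to $\overline w$ in the former and lowering it to $\underline w$ in the latter can only increase the sum, and the result is the $(s,y)$ summand of (4a). Summing over $(s,y)$ yields $\mathbb E_{\mathcal Q}[\ell]\le\mathbf C(B)\le\bar\ell_T$.

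*(Convexity.)* The only nonlinear terms in (4) are nonnegative multiples of $\sqrt{x(1-x)}$, whose graph is an upper semicircle, and of $\sqrt x$. Both are concave, so (4) maximizes a concave function over a convex set. ∎

**Implications.** The statement in [1] also assumes $H(\mathcal P_{s,y},\mathcal Q_{s,y})\le\bar\gamma_{s,y}$, that is, $a_{s,y}^2\ge\tau_{s,y}$. This does not follow from $H(\mathcal P,\mathcal Q)\le\rho$, since by (1) a rare subpopulation can move far at little cost. Theorem 1 shows that the assumption is unnecessary. At $x_{s,y}=\tau_{s,y}$, the program already charges that subpopulation the largest possible loss $M$.

### 3.4 Dealing with Estimated Statistics

Dividing (3) by $\sqrt D$ gives
$$\sqrt{M-\mathbb E_{\mathcal Q'}[\ell]}\ \ge\ a\sqrt D-\sqrt{V(1-a^2)/D}.$$
The right side does not increase when $E$ or $V$ is increased, and the proofs use the true moments only through this inequality. Increasing $p_{s,y}$ only relaxes (4c).

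Hence Theorem 1 remains true if $p_{s,y},E_{s,y},V_{s,y}$ are replaced throughout by upper bounds, provided that the bounds on the means stay below $M$. Simultaneous upper confidence bounds therefore give a certificate at the same confidence level. This differs from the finite-sample program in [1], which uses two-sided intervals.

## 4 Comparison and Tightness

### 4.1 Comparison with the Existing Proof

| Step | Proof in [1] and [2] | This proof |
|---|---|---|
| Reduction to (4) | A generic decomposition theorem, a lemma, and four intermediate programs | Eq. (1) and one feasible point |
| Loss in a subpopulation | A $3\times3$ Gram determinant, the roots of a quadratic, and Cauchy–Schwarz | Eq. (3) |
| Distance in a subpopulation | A bound over a whole ball, radius variables, and a change of variables | The actual value $a_{s,y}$ |
| Large subpopulation shifts | Excluded by assumption | Covered by $\ell\le M$ |

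The Gram determinant of [2, 3] equals $V(1-a^2)-\operatorname{Cov}(\ell,L)^2$. Thus (3) rests on the same two inequalities as Weinhold's argument, but centering makes it unnecessary to form the determinant or solve for its roots. The other savings come from fixing $\mathcal Q$ first and choosing the point $\max\{a_{s,y}^2,\tau_{s,y}\}$.

### 4.2 Tightness of the Certificate

Kang et al. suggest that a sharper replacement for [2, Thm. 2.2] would improve their certificate. The equality case of (3) shows that any such replacement needs more information than the mean and variance.

**Proposition 2.** *Suppose that Problem 1 is feasible and every $V_{s,y}>0$.*

1. *If $\ell$ almost surely takes two values under each $\mathcal P_{s,y}$, the larger being $M$, then $\bar\ell_T$ converges to the supremum in Problem 1 as $T\to\infty$. This covers the 0-1 loss with $M=1$.*
2. *For any loss in $[0,M]$, the limit $\lim_T\bar\ell_T$ exists. No certificate that depends only on $M$, $\rho$ and the numbers $p_{s,y},E_{s,y},V_{s,y}$ is smaller than this limit.*

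*Proof sketch.* For such a two-valued loss, both uses of Cauchy–Schwarz in (3) are equalities when $L$ is a nondecreasing affine function of $\ell$. Every limit of optimal points of (4) is then realized by a fair distribution. The complete proof is in Appendix A.

## 5 Conclusion

We proved the general shifting certificate of Kang et al. by checking one feasible point with one covariance identity. The certificate holds for every fair distribution in the Hellinger ball, however far an individual subpopulation moves. In the limit of fine grids, it is optimal for the statistics it uses.

## Appendix A: Proof of Proposition 2

**High-Level Illustration.** We first attain $F(x)$ within one subpopulation, then pass to the limit in (4), and finally match arbitrary statistics with a two-valued loss. Theorem 1 does not depend on this appendix.

*Proof.* **(A) Equality in one subpopulation.** Drop the subscripts, and let $\ell$ take the values $m<M$ under $\mathcal P'=\mathcal P_{s,y}$. Taking the expectation of $(\ell-m)(M-\ell)=0$ gives $E-m=V/D$. For $x\in[\tau,1]$, define
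$$L=\sqrt x+\sqrt{\frac{1-x}{V}}\,(\ell-E).$$
On $\{\ell=m\}$, $L$ equals $t=\big(D\sqrt x-\sqrt{V(1-x)}\big)/D\ge0$, and on $\{\ell=M\}$ it is at least $t$. Also $\mathbb E[L]=\sqrt x$ and $\mathbb E[L^2]=1$. Hence $d\mathcal Q'=L^2\,d\mathcal P'$ defines a distribution on the same subpopulation, with
$$1-H^2(\mathcal P',\mathcal Q')=\sqrt x,\qquad\mathbb E_{\mathcal Q'}[\ell]=M-\mathbb E[(M-\ell)L^2]=M-t^2D=F(x).$$

**(B) Proof of part 1.** Let $v$ be the supremum in Problem 1. By Theorem 1, $\bar\ell_T\ge v$ for every $T$. For each $T$, choose a box and a point attaining $\bar\ell_T$. By compactness, there is a subsequence along which $\bar\ell_T$ tends to its limit superior, the boxes shrink to a point $(k,r)$, and the chosen points converge to some $x$.

By (4b), $k$ and $r$ are probability vectors. Passing to the limit in (4c) and (4a) gives $x_{s,y}\in[\tau_{s,y},1]$ and
$$\sum_{s,y}\sqrt{p_{s,y}k_sr_yx_{s,y}}\ge1-\rho^2,\qquad\limsup_T\bar\ell_T=\sum_{s,y}k_sr_yF_{s,y}(x_{s,y}),$$
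where $F_{s,y}$ is (2) for the subpopulation $(s,y)$.

Construct $\mathcal Q_{s,y}$ from $x_{s,y}$ as in (A), and let $\mathcal Q=\sum_{s,y}k_sr_y\mathcal Q_{s,y}$. This distribution is fair, satisfies $H(\mathcal P,\mathcal Q)\le\rho$ by (1), and has expected loss $\limsup_T\bar\ell_T$. Therefore $\limsup_T\bar\ell_T\le v$.

**(C) Proof of part 2.** In each subpopulation, $\ell^2\le M\ell$ gives $V\le ED$, so $m=E-V/D$ lies in $[0,M)$. A loss equal to $M$ with probability $\tau$ and to $m$ otherwise has mean $E$ and variance $V$. Hence there is a two-valued instance with the same $M,\rho,p_{s,y},E_{s,y},V_{s,y}$, and so with the same $\bar\ell_T$.

This instance is feasible. Indeed, by (1), Problem 1 is feasible exactly when some probability vectors $k,r$ satisfy $\sum_{s,y}\sqrt{p_{s,y}k_sr_y}\ge1-\rho^2$. By part 1, $\lim_T\bar\ell_T$ exists and is the worst-case loss of the two-valued instance. A certificate that depends only on the listed quantities must also be valid for this instance, so it is at least that limit. ∎
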